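\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sop}{\mathsf{S}}
\newcommand{\Top}{\mathsf{T}}
\newcommand{\Zhat}{\widehat{Z}}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\df}{df}

\title{High-dimensional LNML on Arbitrary Designs via Matched Ridge Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
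We study the luckiness normalized maximum likelihood (LNML) code length of linear regression with a separate convex penalty on each of $p$ coefficients.
Selecting penalties by LNML requires its normalizing factor, and the existing analytic bound is off by order $p$ for the lasso even on an orthonormal design.
We introduce a formula, mLNML, made of one ridge determinant and $p$ one-dimensional integrals.
Our main result bounds its gap on every design by an observable number $\Delta$, the sum of the fourth powers of the off-diagonal entries of a ridge hat matrix.
For smooth, strongly convex, even penalties the gap is at most $C\Delta$, where $C$ depends only on the shape of the penalties, and this order cannot be improved.
For arbitrary convex penalties, including the lasso with any weights, the gap is at most $\epsilon p+C_\epsilon\Delta$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.
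Nothing is assumed about the sample size or about the rank, conditioning or randomness of the design.
The formula is the value of a concave program.
\end{abstract}

\section{Introduction}

Consider least squares regression with $n$ observations and $p$ coefficients, each of which has its own penalty.
The minimum description length (MDL) principle ranks such penalties by the LNML code length~\cite{grunwald}, that is, the optimal value of the penalized problem plus a complexity term $\log Z$.
The factor $Z$ is an integral, over all possible responses, of the exponential of minus that optimal value.

Miyaguchi and Yamanishi~\cite{my18} proposed to tune many penalty weights at once by minimizing an analytic upper bound of LNML, called uLNML.
They bounded its gap uniformly in the weights for quadratic penalties and strongly convex losses, and they pointed out that their guarantee excludes the $\ell_1$ penalty.
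For sparse and redundant models, two issues remain.
\begin{itemize}
\item[I1)] When $p$ is comparable to $n$, $\log Z$ is typically of order $p$, so a useful formula needs a gap of $o(p)$.
For the lasso the gap of uLNML is of order $p$ (Section~\ref{sec:lasso}), and Rissanen's expansion~\cite{rissanen} concerns fixed $p$.
\item[I2)] The design is given to the analyst and need not resemble a random matrix.
A guarantee should therefore be checkable on that design.
\end{itemize}

We resolve both issues by matching each penalty with a ridge penalty that has the same degrees of freedom at the precision left to its coordinate by the other coordinates.
The resulting approximation $\Zhat$ is the normalizing factor of the matched ridge problem, corrected by one scalar ratio per coordinate.
We call the associated code length \emph{matched LNML (mLNML)}.
Its form is borrowed from the adaptive TAP and expectation propagation approximations of Bayesian evidence~\cite{ow,minka}.
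Two questions have to be answered.
\begin{itemize}
\item[Q1)] How far is mLNML from LNML on a given design?
\item[Q2)] Can mLNML be computed and used to select penalties?
\end{itemize}

For (Q1), let $P$ be the $p\times p$ hat matrix of the matched ridge problem and let $\Delta=\sum_{i\ne j}P_{ij}^4$.
We prove that, for every design,
\[
|\log Z-\log\Zhat|\le
\begin{cases}
C\Delta&\text{for smooth, strongly convex, even penalties (Theorem~\ref{thm:smooth}),}\\
\epsilon p+C_\epsilon\Delta&\text{for all convex penalties and all $\epsilon>0$ (Theorem~\ref{thm:convex}).}
\end{cases}
\]
Off-diagonal entries of size $p^{-1/2}$ give $\Delta=O(1)$, although they can move $\log Z$ by order $p$.
In that case the gap is bounded for smooth penalties and is $o(p)$ for the lasso.
To our knowledge, no formula of this accuracy was available for non-quadratic penalties on general fixed designs.
For (Q2), we show that $\log\Zhat$ is the value of a strictly concave program and is convex in the lasso weights (Theorem~\ref{thm:concave}).

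Section~2 defines mLNML and proves the gap bounds.
Section~3 works out examples, and Section~4 treats computation and minimization.
Earlier work is compared in Section~5, and Section~6 lists open problems.

\section{Method: Matched Ridge Approximation of LNML}

We first fix the setting and define mLNML.
We then bound the gap for smooth penalties, and finally remove the smoothness.

\subsection{Preliminary: LNML of Penalized Least Squares}

A \emph{penalty} is a lower semicontinuous convex function $g:\RR\to[0,\infty]$ with $g(0)=0$ whose \emph{width} $w(g)=\int e^{-g}$ is positive and finite.
Let $X\in\RR^{n\times p}$ have nonzero columns $x_1,\dots,x_p$, and let $g_1,\dots,g_p$ be penalties.
With the noise variance scaled to one, the LNML code length of $y\in\RR^n$ is $\Lcal(y)=F(y)+\frac n2\log2\pi+\log Z$, where
\[
F(y)=\min_{\theta\in\RR^p}\Big\{\frac12|y-X\theta|^2+\sum_jg_j(\theta_j)\Big\},
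\qquad
Z=(2\pi)^{-n/2}\int_{\RR^n}e^{-F(y)}\,dy .
\]
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_4$ for the entrywise $\ell_4$ norm, and $(f\ic g)(x)=\inf_\theta\{f(x-\theta)+g(\theta)\}$.

\subsection{Matched LNML (mLNML)}

We begin with one coefficient observed at precision $\gamma=1/\tau>0$.
Its normalizing factor is
\[
z_g(\gamma)=(2\pi\tau)^{-1/2}\int e^{-f_\tau(x)}dx,\qquad f_\tau=g\ic\frac{(\cdot)^2}{2\tau}.
\]
The graph $\{(\theta,u):u\in\partial g(\theta)\}$ is parametrized by $x=\theta+\tau u$, and on it $f_\tau(x)=g(\theta)+\tau u^2/2$ and $f_\tau'(x)=u$.
Hence $\int e^{-f_\tau}=A+\tau B$, where
\[
A=\int e^{-g(\theta)-\tau u^2/2}\,d\theta,\qquad B=\int e^{-g(\theta)-\tau u^2/2}\,du
\]
are integrals along the graph.
Define the \emph{effective variance}, the \emph{odds} and the \emph{degrees of freedom} by
\[
\rho_g(\gamma)=A/B,\qquad o_g(\gamma)=\gamma\rho_g(\gamma),\qquad d_g(\gamma)=\frac{o_g(\gamma)}{1+o_g(\gamma)}.
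\]
The ridge penalty $\theta^2/(2\rho)$ of variance $\rho$ has $\rho_g\equiv\rho$, $z_g=\sqrt{1+\gamma\rho}$ and $w=\sqrt{2\pi\rho}$.
The values of $z$, $o$ and $d$ for the dilate $g(\cdot/a)$ at $\gamma$ are those of $g$ at $a^2\gamma$.

\begin{lemma}[Scalar problem]\label{lem:scalar}
For every penalty $g$, the following hold.
\begin{itemize}
\item[(i)] $\partial\log z_g/\partial\log\gamma=d_g/2$.
\item[(ii)] $o_g/\sqrt\gamma$ is nondecreasing and $\gamma(1-d_g)$ is strictly increasing in $\gamma$.
\item[(iii)] With $\omega=w(g)\sqrt{\gamma/2\pi}$ and absolute constants $c,C>0$, we have
$c\,\omega e^{-2/\omega^2}\le o_g\le C\max(\omega,\omega^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\partial_\tau f_\tau=-u^2/2$, integration by parts gives
$\partial_\tau(A+\tau B)=\frac12\int f_\tau'^2e^{-f_\tau}=\frac12\int f_\tau''e^{-f_\tau}=B/2$.
This yields (i).
As $B$ decreases in $\tau$, it also shows that $1/(\gamma(1-d_g))=(A+\tau B)/B$ strictly increases in $\tau$.
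Next, $o_g/\sqrt\gamma=A/(\sqrt\tau B)$.
Here $A$ is nonincreasing in $\tau$, and $\sqrt\tau B$ is nondecreasing because $e^{-g(\theta)}$, as a function of $u$, is unimodal with mode $0$.
This proves (ii).

For (iii), dilate so that $w(g)=1$.
Convexity gives $1\ge|\int_0^\theta e^{-g}|\ge|\theta|/(1+g(\theta))$, that is,
\begin{equation}\label{eq:coercive}
g(\theta)\ge|\theta|-1 .
\end{equation}
So every $|u|\le1/2$ occurs on the graph, and there $g(\theta)\le u\theta\le(g(\theta)+1)/2$, whence $g(\theta)\le1$.
Thus $c\min(1,\tau^{-1/2})\le B\le\sqrt{2\pi/\tau}$.
From $\int|g'|e^{-g}\le2$ and Markov's inequality, $\frac12e^{-8\tau}\le A\le1$.
Now use $o_g=A/(\tau B)$ and $\omega^2=1/(2\pi\tau)$.
\end{proof}

\begin{definition}[Matched ridge and mLNML]
A pair $(\rho,\gamma)$ of positive vectors is \emph{matched} if, for all $j$,
\begin{equation}\label{eq:match}
\gamma_j=x_j^\top\Big(I+\sum_{i\ne j}\rho_ix_ix_i^\top\Big)^{-1}x_j,\qquad \rho_j=\rho_{g_j}(\gamma_j).
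\end{equation}
For such a pair, put $X_\rho=X\diag(\rho)^{1/2}$ and
\begin{equation}\label{eq:Zhat}
\Zhat=\det(I+X_\rho X_\rho^\top)^{1/2}\prod_{j=1}^p\frac{z_{g_j}(\gamma_j)}{\sqrt{1+\gamma_j\rho_j}},
\qquad
P=X_\rho^\top(I+X_\rho X_\rho^\top)^{-1}X_\rho,
\qquad
\Delta=\sum_{i\ne j}P_{ij}^4 .
\end{equation}
The mLNML code length $\widehat\Lcal(y)$ is $\Lcal(y)$ with $\Zhat$ in place of $Z$.
\end{definition}

A matched pair exists.
Indeed, if $\rho\in[0,M]^p$, the first equation gives $c/(1+M)\le\gamma_j\le|x_j|^2$, and Lemma~\ref{lem:scalar}(ii) gives $\rho_{g_j}(\gamma_j)\le C\sqrt{1+M}$, with $c,C$ independent of $M$.
Brouwer's theorem applies for large $M$.
Uniqueness is shown in Theorem~\ref{thm:concave}.

Write $o_j=\gamma_j\rho_j$ and $d_j=o_j/(1+o_j)$.
The Sherman--Morrison formula gives $P_{jj}=d_j$.
Replacing $(x_j,g_j)$ by $(ax_j,g_j(a\,\cdot))$ with $a>0$ changes none of $Z$, $\Zhat$ and $P$.
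Taking $a=\sqrt{\rho_j}$, we may assume that
\begin{equation}\label{eq:normal}
\rho_j=1,\qquad \gamma_j=o_j\qquad(j=1,\dots,p).
\end{equation}

\subsection{Gap between LNML and mLNML: Smooth Penalties}

\begin{definition}[Regular penalties]
Let $L=(L_2,L_3,\dots)$ be a sequence in $[1,\infty)$.
A penalty is \emph{$L$-regular} if it is a dilate of a smooth penalty $g$ with $g''\ge1/L_2$ and $|g^{(\ell)}|\le L_\ell$ for all $\ell\ge2$.
\end{definition}

An example is $\theta^2/2+\log\cosh\theta$.
Since dilation is free, regularity restricts the shape of a penalty and not its scale.
Let $\df_j$ be the derivative of $\log Z$ with respect to $\log a$, at $a=1$, when $g_j$ is replaced by $g_j(\cdot/a)$.

\begin{theorem}[Gap bound for regular penalties]\label{thm:smooth}
There is a constant $C$, depending only on $L$, such that for all $n$, $p$, $X$ and all $L$-regular penalties,
\[
|\log Z-\log\Zhat|\le C\sqrt{p\Delta},\qquad \sum_j(\df_j-d_j)^2\le C\Delta .
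\]
If the penalties are even, then $|\log Z-\log\Zhat|\le C\Delta$.
\end{theorem}

The proof deforms the matched ridge into the given penalties while preserving \eqref{eq:match}.
During the deformation the hat matrix depends on $y$, and we measure its distance from the predicted diagonal matrix by a potential $\Psi$ that starts at $\Delta$.
Matching cancels the leading terms in the growth of $\Psi$, and what is left satisfies a Gr\"onwall inequality.

\begin{proof}
Constants depend only on $L$.
A smooth function $f$ on $\RR$ is called \emph{tame} if $|f^{(\ell)}(u)|\le C_\ell(1+|u|)^{C_\ell}$ for all $\ell\ge0$.

\medskip\noindent\emph{Step 1: The LNML distribution.}
For a regular penalty let $v=(g^*)''$, where $g^*$ is the convex conjugate.
On the graph of $\partial g$ we have $d\theta=v\,du$ and $g(\theta)=\int_0^usv(s)\,ds$.
With $U(u)=\int_0^us(v(s)+\tau)\,ds$ and the probability density $\pi\propto e^{-U}$, this gives
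\begin{equation}\label{eq:scalarv}
\rho_g(\gamma)=\pi(v),\qquad z_g(\gamma)=(2\pi\tau)^{-1/2}\int(v+\tau)e^{-U}du .
\end{equation}
Assume \eqref{eq:normal}.
Since $\rho_j=1$ is an average of $v_j$, we have $1/C\le v_j\le C$ and $|v_j^{(\ell)}|\le C_\ell$.

Let $r=\nabla F(y)$ be the residual, $u=X^\top r$ and $V=\diag(v_j(u_j))$.
The minimizer has coordinates $(g_j^*)'(u_j)$, so $r\mapsto y$ is a diffeomorphism with Jacobian $I+XVX^\top=(\nabla^2F)^{-1}$.
Therefore
\begin{equation}\label{eq:rform}
Z=(2\pi)^{-n/2}\int\exp\Big\{-\frac{|r|^2}2-\sum_j\int_0^{u_j}sv_j(s)\,ds\Big\}\det(I+XVX^\top)\,dr .
\end{equation}
Let $\EE$ be the expectation under the density proportional to $e^{-F}$, and let
\[
K=X^\top(I+XVX^\top)^{-1}X,\qquad 0\preceq K\preceq V^{-1}.
\]
We regard $K$ as a function of $u$ on all of $\RR^p$.
If $\Phi:\RR^p\to\RR$ is smooth and $\Phi$, $\nabla\Phi$ grow polynomially, then
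\begin{equation}\label{eq:stein}
\EE[u_k\Phi]=\EE\sum_lK_{kl}\,\partial_l\Phi,\qquad \Var\Phi\le\EE[\nabla\Phi^\top K\nabla\Phi]\le C\,\EE|\nabla\Phi|^2 .
\end{equation}
The identity is integration by parts in $y$ along $x_k$; it is the Stein kernel of a moment map~\cite{fathi}.
The inequality is that of Brascamp and Lieb~\cite{bl}: $\Var f\le\EE[\nabla f^\top(\nabla^2F)^{-1}\nabla f]$ under a density proportional to $e^{-F}$ with $\nabla^2F\succ0$.

\medskip\noindent\emph{Step 2: A matched path.}
For each coordinate and $t\in[0,1]$, let $\bar g_t$ be the penalty associated with $\bar v_t=1-t+tv$.
Put $v_t(u)=a_t^2\bar v_t(a_tu)$, which is associated with $\bar g_t(\cdot/a_t)$, where $a_t$ solves
\[
a^2\rho_{\bar g_t}(a^2\gamma)=1 .
\]
By Lemma~\ref{lem:scalar}(ii), the logarithm of the left side has derivative at least $1$ in $\log a$.
Its derivative in $t$ is bounded by \eqref{eq:scalarv}, because $\pi(uU')=1$ implies $\pi(u^2)\le C$.
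Hence $a_t$ is unique and $C^1$, with $1/C\le a_t\le C$, $|\dot a_t|\le C$ and $a_0=a_1=1$.

Along this path the bounds of Step~1 persist, $\dot v$ is tame, evenness is preserved, and the same pair $(\rho,\gamma)$ stays matched.
At $t=0$ we have $Z=\Zhat$ and $K=P$.
We suppress $t$ from now on.
The Gaussian factor in \eqref{eq:rform} justifies differentiation under the integral.

\medskip\noindent\emph{Step 3: Isolating one coordinate.}
Let $K^k$ be $K$ with $v_k(u_k)$ replaced by $1$, let $e_k$ be the $k$th unit vector, and let $\Pi_k=I-e_ke_k^\top$.
Define
\[
\kappa_k=K^k_{kk}\in(0,1),\quad \eta_k=\kappa_k-d_k,\quad \xi^k=\Pi_kK^ke_k,\quad
h_k=\big(\eta_k^2+\|\xi^k\|_4^4\big)^{1/2},\quad \D_k=\sum_l\xi^k_l\partial_l .
\]
None of these depends on $u_k$.
Put also
\[
\Xi_k=\diag(\xi^k),\quad m_k=1+\kappa_k(v_k-1),\quad \bar m_k=1+d_k(v_k-1),\quad \sigma_k=(v_k-1)/m_k .
\]
Both $m_k$ and $\bar m_k$ lie in $[1/C,C]$.
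By Sherman--Morrison,
\begin{equation}\label{eq:SM}
Ke_k=K^ke_k/m_k,\qquad K=K^k-\sigma_kK^ke_ke_k^\top K^k .
\end{equation}
In particular $|\xi^k|\le C$, $h_k\le C$ and $\sum_k\Xi_k^2\preceq CI$.
We drop the index $k$ when it is clear, and write $V'=\diag(v_l'(u_l))$, and likewise $V''$ and $V'''$.
From $\D K^k=-K^kV'\Xi K^k$ we get
\[
\D\xi=-\Pi K^kV'\Xi\xi,\qquad \D\kappa=-\sum_lv_l'\xi_l^3,\qquad
\D^2\kappa=-\sum_lv_l''\xi_l^4-3\sum_lv_l'\xi_l^2\,\D\xi_l .
\]
Since $|\Xi\xi|=\|\xi\|_4^2\le h$, it follows that
\begin{equation}\label{eq:local}
|\D\xi|+|\D\kappa|\le Ch,\qquad |\D^2\kappa|+|\D(h^2)|\le Ch^2 .
\end{equation}
Applying \eqref{eq:stein} to $u_k^{2\ell-1}h^2$ gives $\EE[u_k^{2\ell}h^2]\le C_\ell\,\EE[(u_k^{2\ell-2}+|u_k|^{2\ell-1})h^2]$.
By Young's inequality, every tame $f$ therefore satisfies
\begin{equation}\label{eq:moment}
\EE[f(u_k)^2h_k^2]\le C\,\EE h_k^2 .
\end{equation}

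\medskip\noindent\emph{Step 4: The potential.}
Let $\bar K=\diag(d_i/\bar m_i)$ and $R=K-\bar K$.
With $\psi_{ij}(x)=x^4$ for $i\ne j$ and $\psi_{ii}(x)=x^2$, define
\[
\Psi=\sum_{i,j}\psi_{ij}(R_{ij}),\qquad N=\big(\psi_{ij}'(R_{ij})\big)_{ij}.
\]
At $t=0$, $\Psi=\Delta$.
By \eqref{eq:SM}, $R_{kk}=\eta_k/(m_k\bar m_k)$ and $R_{kl}=\xi^k_l/m_k$ for $l\neq k$.
Moreover $\partial_l\Psi=-v_l'\,(KNK-\bar KN\bar K)_{ll}$.
Hence
\begin{equation}\label{eq:Psi}
\sum_kh_k^2+|N|^2+|\nabla\Psi|^2\le C\Psi .
\end{equation}
Let $R^k=\Pi_k(K^k-\bar K)\Pi_k$, so that $\Pi_kR\Pi_k=R^k-\sigma\xi\xi^\top$.
Define $\Psi^k$ and $N^k$ from $R^k$ as above, and let $\Theta^k=-\xi^\top N^k\xi$.
These do not depend on $u_k$.
We claim that, pointwise,
\begin{equation}\label{eq:expand}
\Psi=\Psi^k+\sigma_k\Theta^k+O(h_k^2),\qquad \partial\Psi/\partial v_k=\Theta^k/m_k^2+O(h_k^2),
\end{equation}
and that there are $s_k\ge0$ with
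\begin{equation}\label{eq:key}
|\D\Psi^k|+|\D^2\Psi^k|+|\Theta^k|\le s_k,\qquad |\D^3\Psi^k|+|\D\Theta^k|\le h_ks_k,\qquad \sum_ks_k^2\le C\Psi .
\end{equation}

(a) A symmetric matrix $M$ of bounded operator norm has bounded row norms, so $\sum_{ij}M_{ij}^2\xi_i^2\xi_j^2\le C\|\xi\|_4^4$.
For bounded $a$ this gives
\begin{equation}\label{eq:second}
\sum_{i,j}\psi_{ij}''(R^k_{ij}-a\xi_i\xi_j)\,\xi_i^2\xi_j^2\le Ch^2 .
\end{equation}
Row and column $k$ contribute $O(h^2)$ to $\Psi$ and to $\partial\Psi/\partial v_k$.
Taylor's formula in $\sigma$, together with $\partial\sigma/\partial v_k=m^{-2}$, now proves \eqref{eq:expand}.
Since $\psi_{ij}''$ is bounded on the relevant range, \eqref{eq:second} also gives $|N^k-N|\le Ch_k$.

(b) Call a family $(M_k)_{k\le p}$ of vectors or matrices \emph{Bessel} if $\sum_k\langle Q,M_k\rangle^2\le C|Q|^2$ for every $Q$.
Its members then have bounded norm.
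By (a) and \eqref{eq:Psi}, a Bessel family of matrices satisfies
\begin{equation}\label{eq:bessel}
\sum_k\langle N^k,M_k\rangle^2\le C\Psi .
\end{equation}
If $|Q_k|\le C$, then $(\Xi_kQ_k)$ and $(e_ke_k^\top Q_k)$ are Bessel, because $\sum\Xi_k^2\preceq CI$ and $\sum e_ke_k^\top=I$.
The property is preserved by sums, bounded scalar factors, transposition, and bounded linear maps that do not depend on $k$.
It is therefore also preserved by multiplication, on either side, by $\Pi_k$ and by $K^k=K+\sigma_km_k^2Ke_ke_k^\top K$.
In particular, $\xi$, $\D\xi$, $\xi\xi^\top$ and $\xi(\D\xi)^\top/h$ are Bessel.
(When $h=0$, the quantities that we divide by $h$ vanish, and the quotient is taken to be $0$.)

Let $D_\ell=\D^\ell V$.
Direct differentiation gives
\begin{gather*}
D_1=V'\Xi,\qquad D_2=\diag(V''\Xi\xi+V'\D\xi),\qquad D_3=\diag\big(\Xi(V'''\Xi\xi+3V''\D\xi)+V'\D^2\xi\big),\\
\D^2\xi=\Pi K^k\,\Xi\,\big(V'K^kV'\Xi\xi-V''\Xi\xi-2V'\D\xi\big).
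\end{gather*}
Thus $D_1$, $D_2$ and $D_3/h$ are Bessel, and $|D_2|\le Ch$.
For both $Y=K^k$ and $Y=\bar K$,
\begin{gather*}
\D Y=-YD_1Y,\qquad \D^2Y=Y(2D_1YD_1-D_2)Y,\\
\D^3Y=Y(3D_1YD_2+3D_2YD_1-6D_1YD_1YD_1-D_3)Y .
\end{gather*}
The Schatten $4$-norm of $D_1$ is at most $C\sqrt h$, so $|D_1YD_1|\le Ch$ by H\"older's inequality.
That norm also dominates $\|\cdot\|_4$.
We conclude that
\begin{equation}\label{eq:R}
\D R^k,\ \D^2R^k,\ \D^3R^k/h\ \text{ are Bessel},\qquad |\D^2R^k|+\|\D R^k\|_4^2\le Ch .
\end{equation}

(c) Let $H_k^2=\sum_{ij}\psi_{ij}''(R^k_{ij})(\D R^k_{ij})^2$, which is at most $C$.
We show that $\sum_kH_k^2\le C\Psi$.
By \eqref{eq:local}, $|\D(\sigma\xi\xi^\top)|\le Ch$.
Also $\psi_{ij}''(R^k_{ij})\le2\psi_{ij}''(R_{ij})+Ch^2$.
Hence
\[
H_k^2\le C\sum_{i,j}\psi_{ij}''(R_{ij})\langle\xi^k,\nabla R_{ij}\rangle^2+Ch_k^2 .
\]
As $(\xi^k)$ is Bessel, it suffices to bound $\sum_{ij}\psi_{ij}''(R_{ij})|\nabla R_{ij}|^2$.
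The diagonal terms satisfy $|\nabla R_{ii}|^2\le Ch_i^2$.
Let $T$ have entries $K_{ij}^2$ off the diagonal and $0$ on it.
Its row sums, and so its operator norm, are bounded.
The off-diagonal terms are therefore at most
\[
C\sum_{i\ne j}K_{ij}^2\sum_lK_{il}^2K_{lj}^2\le C(\tr T^3+|T|^2)\le C|T|^2\le C\Psi .
\]

(d) By the chain rule, the Cauchy--Schwarz inequality, \eqref{eq:second} and \eqref{eq:R},
\begin{gather*}
\D\Psi^k=\langle N^k,\D R^k\rangle,\qquad \D^2\Psi^k=\langle N^k,\D^2R^k\rangle+H_k^2,\qquad \Theta^k=-\langle N^k,\xi\xi^\top\rangle,\\
\D^3\Psi^k=\langle N^k,\D^3R^k\rangle+O(hH_k),\qquad \D\Theta^k=-2\langle N^k,\xi(\D\xi)^\top\rangle+O(hH_k).
\end{gather*}
Together with \eqref{eq:bessel} and (c), this proves \eqref{eq:key}.

\medskip\noindent\emph{Step 5: Cancellation.}
Fix $k$ and write $[\,\cdot\,]=\EE[\,\cdot\,/m_k]$.
Functions of one variable are evaluated at $u=u_k$.
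Define
\[
\Top f=f'-(v-1)uf,\qquad \Sop f=uf-d\,\Top f=\bar muf-d f',\qquad\text{so that}\quad \Top\Sop=\Sop\Top+I .
\]
If $\Phi$ does not depend on $u_k$, then \eqref{eq:stein} applied to $f\Phi$ and \eqref{eq:SM} give $[(muf-\kappa f')\Phi]=[f\,\D\Phi]$, that is,
\begin{equation}\label{eq:ibp}
[(\Sop f)\Phi]=[f\,\D\Phi]+[(\Top f)\,\eta\,\Phi].
\end{equation}

Every tame $q$ with $\pi(q)=0$ equals $\Sop f$ for a tame $f$, uniformly in $d\in(0,1)$.
To see this, note that $U'=u\bar m/d$, and substitute $x=u\,(2\int_0^1s\bar m(su)\,ds)^{1/2}$.
Then $xx'=u\bar m$ and $1/C\le x'\le C$, and the substitution and its inverse are tame.
The equation becomes $xf-d\,\partial_xf=\tilde q$, where $\tilde q=q/x'$ has mean zero under $\mathcal N(0,d)$.
Its Ornstein--Uhlenbeck solution~\cite{barbour},
\[
f(x)=\int_0^1\EE_{G\sim\mathcal N(0,d)}\,\tilde q'\big(sx+\sqrt{1-s^2}\,G\big)\,ds,
\]
is tame.
If $v$ is even and $q$ is even or odd, then $f$ has the opposite parity.

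Now put
\[
\beta=-\int_0^us\dot v(s)\,ds-\frac{d}{dt}\log z_{g_k}(\gamma_k),\qquad \alpha=\dot v+(v-1)\beta .
\]
Both are tame.
Differentiating the two identities in \eqref{eq:scalarv} and using $\pi(v)=1$, we obtain $\pi(\alpha)=0$ and $\pi(\beta+d\alpha)=0$.
So $\alpha=\Sop q_0$ and $\beta+d\alpha=\Sop q_1$ with tame $q_0,q_1$.
Since $\Top\beta=-u\alpha$, we have $\Top\Sop q_1=-\Sop\alpha$.
The commutation rule, used twice, gives
\[
q_1=\Sop q_2\ \text{ with }\ q_2=-\alpha-\Top q_1,\qquad q_2=\Sop q_3\ \text{ with }\ q_3=-\tfrac12(q_0+\Top q_2).
\]
Repeated use of \eqref{eq:ibp} now yields, for $\Phi$ not depending on $u_k$,
\begin{align}
[(\beta+\kappa\alpha)\Phi]
&=[q_1\D\Phi]-[q_2\,\eta\,\Phi]\nonumber\\
&=[q_3\D^3\Phi]+[(\Top q_3)\eta\,\D^2\Phi]+[(\Top q_2-q_3)\eta\,\D\Phi]-\EE[\Ecal_k\Phi],\label{eq:cancel}
\end{align}
where
\[
\Ecal_k=\big(q_3\,\D\kappa+(\Top q_3)\,\eta^2\big)/m .
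\]
By \eqref{eq:local}, $|\Ecal_k|$ is at most $h_k$ times a tame function.

Let $\Ecal=\sum_k\Ecal_k$.
For a direction $\zeta\in\RR^p$ we have $\partial_\zeta\xi=-\Pi K^kV'\Xi\zeta$ and $\partial_\zeta\kappa=-\xi^\top V'\Xi\zeta$, and hence $|\partial_\zeta\D\kappa|\le Ch|\Xi\zeta|$.
So $|\partial_\zeta\Ecal_k|$ is at most $h_k(|\zeta_k|+|\Xi_k\zeta|)$ times a tame function.
Since $\sum_k(|\zeta_k|+|\Xi_k\zeta|)^2\le C|\zeta|^2$, \eqref{eq:moment} and \eqref{eq:Psi} give
\begin{equation}\label{eq:gradE}
\EE|\nabla\Ecal|^2\le C\,\EE\Psi .
\end{equation}

\medskip\noindent\emph{Step 6: The Gr\"onwall inequality.}
The logarithmic $t$-derivative of the integrand in \eqref{eq:rform} is $\sum_k(-\int_0^{u_k}s\dot v_k\,ds+\dot v_kK_{kk})$.
After subtracting $\frac d{dt}\log\Zhat$, it becomes $\sum_k(\beta_k+\kappa_k\alpha_k)/m_k$.
Consequently, with each bracket taken at its own $k$,
\begin{align*}
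\frac d{dt}\EE\Psi
&=\sum_k\Big[(\beta+\kappa\alpha)(\Psi-\EE\Psi)+m\dot v\,\frac{\partial\Psi}{\partial v_k}\Big]\\
&=\sum_k\big[(\beta+\kappa\alpha)(\Psi^k-\EE\Psi)+\alpha\Theta^k\big]+O(\EE\Psi).
\end{align*}
The second line uses \eqref{eq:expand}, \eqref{eq:moment} and the identity $(\beta+\kappa\alpha)\sigma+\dot v/m=\alpha$.

Apply \eqref{eq:cancel} with $\Phi=\Psi^k-\EE\Psi$, and write $[\alpha\Theta^k]=[q_0\D\Theta^k]+[(\Top q_0)\eta\Theta^k]$ by \eqref{eq:ibp}.
In the term containing $\Ecal_k$, replace $\Psi^k$ by $\Psi$ using \eqref{eq:expand}.
By \eqref{eq:key}, the error of this replacement and all the other integrands are bounded by $h_k(s_k+h_k)$ times a tame function.
Their expectations sum to $O(\EE\Psi)$ by the Cauchy--Schwarz inequality and \eqref{eq:moment}.
Thus
\[
\frac d{dt}\EE\Psi=-\Cov(\Ecal,\Psi)+O(\EE\Psi)\le C\,\EE\Psi,
\]
where the last step follows from \eqref{eq:stein}, \eqref{eq:Psi} and \eqref{eq:gradE}.
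Hence $\sum_k\EE h_k^2\le C\,\EE\Psi\le C\Delta$ for all $t\in[0,1]$.

\medskip\noindent\emph{Step 7: Conclusion.}
Taking $\Phi=1$ in \eqref{eq:cancel} gives
\[
\frac d{dt}\log\frac Z{\Zhat}=-\sum_k\EE\,\Ecal_k .
\]
The right side is bounded in absolute value by $C\sum_k(\EE h_k^2)^{1/2}\le C\sqrt{p\Delta}$.
If the penalties are even, then $q_3$ is odd, so $q_3=\Sop q_4$ with a tame $q_4$.
In that case \eqref{eq:ibp} and \eqref{eq:local} give
\[
[q_3\D\kappa]=[q_4\D^2\kappa]+[(\Top q_4)\eta\,\D\kappa]=O(\EE h^2),
\]
and the derivative is $O(\Delta)$.
Integration over $t$ proves both gap bounds.

Finally, the envelope theorem and \eqref{eq:stein} give $\df_k=\EE[u_k(g_k^*)'(u_k)]=\EE[v_kK_{kk}]$.
Hence $\df_k-d=[v\kappa-dm]=d(1-d)[v-1]+O(\EE|\eta|)$.
As $\pi(v-1)=0$, we can write $v-1=\Sop f$ with a tame $f$, and then $[v-1]=[(\Top f)\eta]$.
So $(\df_k-d_k)^2\le C\,\EE h_k^2$, and summing over $k$ finishes the proof.
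\end{proof}

\subsection{Gap between LNML and mLNML: Arbitrary Convex Penalties}

To remove regularity, we need to exchange one penalty for another at a cost that does not depend on the rest of the problem.

\begin{lemma}[Exchange of one penalty]\label{lem:exchange}
The following hold for every design and every choice of the other penalties.
\begin{itemize}
\item[(i)] Replacing a penalty $g$ by $\tilde g$ multiplies $Z$ by at most $1+w(\tilde g)/w(g)$.
Moreover $\max(1,\omega)\le z_g\le1+\omega$, with $\omega$ as in Lemma~\ref{lem:scalar}.
\item[(ii)] For $\epsilon,\delta\in(0,1)$ there is $L=L(\epsilon,\delta)$ with the following property.
If $\delta\le o_g(\gamma)\le1/\delta$, then there is an $L$-regular $\tilde g$ with $\rho_{\tilde g}(\gamma)=\rho_g(\gamma)$ such that replacing $g$ by $\tilde g$ changes $\log Z$ by at most $\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
On each line parallel to the column concerned, $F$ equals $\varphi\ic g$, where $\varphi$ is convex, coercive and independent of $g$.
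It suffices to compare the integrals $I(\varphi,g)=\int e^{-\varphi\ic g}$, and we may assume $\min\varphi=\varphi(0)=0$.
The interval $\{\varphi\ic g\le s\}$ contains $\{\varphi\le s\}$ and $\{g\le s\}$, and lies in their sum.
Hence
\begin{equation}\label{eq:width}
\max\{w(\varphi),w(g)\}\le I(\varphi,g)\le w(\varphi)+w(g),
\end{equation}
which gives (i).
For $a\ge1$ we also have
\begin{equation}\label{eq:dilate}
I(\varphi,g)\le I(\varphi,g(\cdot/a))\le I(\varphi(\cdot/a),g(\cdot/a))=aI(\varphi,g).
\end{equation}

For (ii), dilate so that $w(g)=1$, take $\sigma\in(0,1)$, and modify $g$ three times.
First, let $g^{\mathrm a}=g\ic((\cdot)^2/2\sigma)$.
By \eqref{eq:width} and $I(\varphi,g)\ge1$, this multiplies $I$ by a factor in $[1,1+\sqrt{2\pi\sigma}]$.

Second, let $g^{\mathrm b}=g^{\mathrm a}+\sigma\theta^2/2$, and put $H=\varphi\ic g^{\mathrm a}$.
By \eqref{eq:coercive}, $g^{\mathrm a}(\theta)\ge|\theta|-2$, so $H\le\varphi\ic g^{\mathrm b}\le H+\sigma(H+2)^2/2$.
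Convexity gives $\int e^{-H/2}\le2\int e^{-H}$.
By Jensen's inequality, $\log I$ therefore changes by $O(\sigma)$.

Third, convolve $g^{\mathrm b}$ with $\mathcal N(0,\sigma^2)$.
Since $(g^{\mathrm b})'$ is $(2/\sigma)$-Lipschitz, this adds a function with values in $[0,\sigma]$.
Translate the minimizer to $0$ and subtract the minimum.
The result $\bar g$ is $L$-regular with $L$ depending only on $\sigma$, and the total change of $\log I$ is $O(\sqrt\sigma)$, uniformly in $\varphi$ and $g$.
In particular, $\log z_{\bar g}-\log z_g=O(\sqrt\sigma)$ at every precision.

It remains to restore the effective variance.
Suppose that $d_{\bar g}(\gamma e^\epsilon)<d_g(\gamma)$.
By Lemma~\ref{lem:scalar}(i) and (ii), $\log z_g-\log z_{\bar g}$ then increases on $[\gamma,\gamma e^\epsilon]$ by at least
$\frac12\int_0^\epsilon(d_g(\gamma e^s)-d_g(\gamma))\,ds\ge c\,\delta\epsilon^2$.
This is impossible for small $\sigma=\sigma(\epsilon,\delta)$.
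In the same way, $d_{\bar g}(\gamma e^{-\epsilon})\le d_g(\gamma)$.
So $d_{\bar g}(\gamma e^s)=d_g(\gamma)$ for some $|s|\le\epsilon$.
The penalty $\tilde g=\bar g(e^{-s/2}\,\cdot)$ has the required effective variance, and the dilation costs at most $\epsilon/2$ by \eqref{eq:dilate}.
\end{proof}

Coordinates whose odds are very small or very large will be compared with ridge penalties instead.

\begin{lemma}[Dependence on ridge variances]\label{lem:ridge}
Suppose that all penalties are regular and that those in a set $J$ are ridges with variances $\rho_j'$.
Then $\partial\log Z/\partial\rho_j'=\EE K_{jj}/2$.
The function $\log Z$ is concave in $\rho'$ and convex in $\log\rho'$.
\end{lemma}
\begin{proof}
We have $\partial F/\partial\rho_j'=-u_j^2/2$, and $\EE u_j^2=\EE K_{jj}$ by \eqref{eq:stein}.
The function $F$ is jointly convex in $(y,\rho')$.
Concavity follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}.

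For convexity, move $\log\rho'$ in a direction $s$ supported on $J$.
Put $S=\diag(s_j\rho_j')$ and
\[
Q=u^\top Su,\quad a_0=\sum_js_j^2\rho_j'\,\EE K_{jj},\quad a_1=\EE[u^\top SKSu],\quad a_2=\EE\tr(SKSK).
\]
Then $\dot F=-Q/2$ and $\dot u=-KSu$, so the second derivative of $\log Z$ is $\frac14\Var Q+\frac12a_0-a_1$.
Let $Y=Q-\tr(SK)$, which equals $\zeta\cdot\nabla F-\operatorname{div}\zeta$ for the vector field $\zeta(y)=XSu$.
Integration by parts gives $\EE Y=0$, $\EE[YQ]=2a_1$ and $\EE Y^2=a_1+a_2$.
Hence $\Var Q\ge2\EE[YQ]-\EE Y^2=3a_1-a_2$, and the second derivative is at least $(2a_0-a_1-a_2)/4$.
This is nonnegative, because $K\preceq V^{-1}$ implies $a_1\le a_0$ and $a_2\le a_0$.
\end{proof}

\begin{theorem}[Uniform gap bound for convex penalties]\label{thm:convex}
For every $\epsilon>0$ there is $C_\epsilon<\infty$ such that, for all $n$, $p$, $X$ and all penalties $g_1,\dots,g_p$,
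\[
|\log Z-\log\Zhat|\le\epsilon p+C_\epsilon\Delta .
\]
\end{theorem}
\begin{proof}
Assume \eqref{eq:normal} and $\epsilon<1/2$.
In this proof $O(\cdot)$ hides absolute constants, so it suffices to reach $O(\epsilon p)+C_\epsilon\Delta$.
Let $\omega_j=w(g_j)\sqrt{\gamma_j/2\pi}$ and $\nu_j=\min(o_j,1/o_j)$.
For a threshold $\delta$, split the coordinates into
\[
J_-=\{o_j<\delta\},\qquad J_0=\{\delta\le o_j\le1/\delta\},\qquad J_+=\{o_j>1/\delta\}.
\]
By Lemma~\ref{lem:scalar}(iii), the following hold for all $\delta\le\delta_0(\epsilon)$.
Outside $J_0$, $\nu_j\le\epsilon^2$ and $\nu_j\log(1/\nu_j)\le\epsilon$.
On $J_-$, $\omega_j^2\le\epsilon^3$ and $o_j=O(\omega_j)$.
On $J_+$, $\omega_j\ge1/\epsilon$, $\omega_j=O(o_j)$ and $\sqrt{o_j}=O(\omega_j)$.
At the end we choose $\delta$ from a finite list that depends only on $\epsilon$, so constants depending on $\delta$ are absorbed in $C_\epsilon$.

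\medskip\noindent\emph{Reduction.}
Replace the penalties in $J_0$ as in Lemma~\ref{lem:exchange}(ii).
This preserves the matched pair and changes $\log Z$ and $\log\Zhat$ by at most $\epsilon p$, so we keep the names $Z$ and $\Zhat$.
Now $1/b\le v_j\le b$ on $J_0$, for some $b=b(\epsilon,\delta)\ge1$.

Let $Z(\rho')$ be the normalizing factor when the penalties outside $J_0$ are replaced by ridges of variances $\rho_j'$.
At $\rho'=\mathbf 1$ the problem is regular and has the same matched pair.
Let $t_j=|\df_j-d_j|$ in that problem, and let $W=\sum_{j\in J_+}\log(\omega_j/\sqrt{o_j})$.
By Lemma~\ref{lem:exchange}(i), $\sum_{j\notin J_0}\log(z_{g_j}/\sqrt{1+o_j})=W+O(\epsilon p)$.
Theorem~\ref{thm:smooth} thus gives
\[
|\log Z(\mathbf 1)+W-\log\Zhat|\le O(\epsilon p)+C_\epsilon\Delta,\qquad \sum_jt_j^2\le C_\epsilon\Delta .
\]
It remains to compare $\log Z$ with $\log Z(\mathbf 1)+W$.
We use two facts.
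The ridge of variance $\rho_j'$ has $\sqrt{o_j\rho_j'}/\omega_j$ times the width of $g_j$.
Also, by Sherman--Morrison and \eqref{eq:match}, for any $a\ge1$,
\begin{equation}\label{eq:pointwise}
V\succeq I/a\ \Rightarrow\ K_{jj}\le a\,o_j,\qquad\quad V\preceq aI\ \Rightarrow\ 1-v_jK_{jj}\le\frac a{v_jo_j}.
\end{equation}

\medskip\noindent\emph{Lower bound.}
Take $\rho_j'=\epsilon^2o_j$ on $J_-$ and $\rho_j'=o_j/\epsilon^2$ on $J_+$.
Then $|\log\rho_j'|\le2\log(1/\nu_j)$.
Lemma~\ref{lem:exchange}(i), followed by the convexity in Lemma~\ref{lem:ridge}, gives
\begin{align*}
\log Z&\ge\log Z(\rho')+W-\frac12\sum_{j\in J_+}\log\rho_j'-O(\epsilon p)\\
&\ge\log Z(\mathbf 1)+W-\sum_{j\notin J_0}(\nu_j+t_j)\log\frac1{\nu_j}-O(\epsilon p).
\end{align*}
By \eqref{eq:pointwise}, $t_j\le b\nu_j$ outside $J_0$.
Hence $t_j\log(1/\nu_j)\le\sqrt{bt_j}\le\epsilon+b^2t_j^2/\epsilon^3$, and the lower bound follows.

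\medskip\noindent\emph{Upper bound.}
Choose $\delta'<\delta$ such that $o_j<\delta'$ implies $\omega_j^2\le\epsilon^5/b$.
Put $b'=b+1/\delta'$, and choose $\delta''<\delta$ with $b'\delta''\log(1/\epsilon)\le\epsilon^3$.
Both depend only on $\epsilon$ and $\delta$.
Let $J_1=\{1/\delta<o_j\le1/\delta''\}\subset J_+$, and take
\[
\rho_j'=1+\frac{\omega_j^2}{\epsilon^2o_j}\ \text{ on }J_-,\qquad \rho_j'=1\ \text{ on }J_1,\qquad \rho_j'=\epsilon^2\ \text{ on }J_+\setminus J_1 .
\]
Lemma~\ref{lem:exchange}(i) gives
\[
\log Z\le\log Z(\rho')+W-\frac12\sum_{j\in J_+}\log\rho_j'+O(\epsilon p+|J_1|).
\]
We move from $\mathbf 1$ to $\rho'$ in three stages, using Lemma~\ref{lem:ridge} in each.
\begin{enumerate}
\item Raise the variances with $\delta'\le o_j<\delta$.
By concavity, $\log Z(\cdot)$ increases by at most the sum of $\omega_j^2(o_j+t_j)/(2\epsilon^2o_j)$ over these $j$.
This is at most $\epsilon p+\sum_jt_j/\delta'\le2\epsilon p+C_\epsilon\Delta$.
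\item Lower the variances on $J_+\setminus J_1$.
Throughout this stage $V\preceq b'I$, so by \eqref{eq:pointwise} each derivative in $\log\rho_j'$ is at least $\frac12(1-b'\delta''/\epsilon^2)$.
The change is at most $\frac12\sum_{j\in J_+}\log\rho_j'+\epsilon p$.
\item Raise the variances with $o_j<\delta'$.
Throughout this stage $V\succeq(\epsilon^2/b)I$, so $K_{jj}\le b\,o_j/\epsilon^2$.
Each coordinate adds at most $b\,\omega_j^2/\epsilon^4\le\epsilon$.
\end{enumerate}
Therefore $\log Z\le\log Z(\mathbf 1)+W+O(\epsilon p+|J_1|)+C_\epsilon\Delta$.

Finally, start from $\delta_0(\epsilon)$ and let $\delta_{i+1}$ be the value of $\delta''$ belonging to $\delta=\delta_i$.
The sets $J_1$ obtained for $i=0,\dots,\lceil1/\epsilon\rceil$ are disjoint, so one of them has at most $\epsilon p$ elements.
We take the corresponding $\delta$.
\end{proof}

\subsection{Discussion}

The formula is exact for ridge penalties and for orthogonal columns.
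The next result shows that the bound $C\Delta$ has the right order.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let every penalty equal an even regular $g$ such that $g''$ is strictly decreasing on $[0,\infty)$.
Let $X$ consist of mutually orthogonal pairs of columns, all of one fixed and sufficiently small length.
Then $\log\Zhat-\log Z\ge c\Delta$, where $c>0$ depends neither on $p$ nor on the angles within the pairs.
\end{proposition}
\begin{proof}
Both sides add over the pairs, so let $p=2$.
By symmetry $d_1=d_2=d$, and $d<1/2$ for short columns.
Assume \eqref{eq:normal}, and put $b(u)=\exp\{-\int_0^us(v-1)\,ds\}$, $a=(v-1)b$ and $\chi=b+d\,a$.
With $\mathrm E$ denoting expectation under $(u_1,u_2)\sim\mathcal N(0,P)$, formula \eqref{eq:rform} gives
\[
Z/\Zhat=\mathrm E\big[\chi(u_1)\chi(u_2)-P_{12}^2\,a(u_1)a(u_2)\big]\big/(\mathrm E\chi)^2 .
\]
Since $d<1/2$, these functions are square integrable, and Mehler's expansion $\mathrm E[f(u_1)f(u_2)]=\sum_\ell P_{12}^\ell(\mathrm Ef^{(\ell)})^2/\ell!$ applies.
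From $\chi'=-ua+d\,a'$ we get $\mathrm E\chi'=0$ and $\mathrm E\chi^{(\ell)}=-(\ell-1)\mathrm Ea^{(\ell-2)}$ for $\ell\ge2$.
Hence
\[
Z/\Zhat=1-\sum_{\ell\ge2}\frac{\ell-1}{\ell!}\Big(\frac{\mathrm Ea^{(\ell-2)}}{\mathrm E\chi}\Big)^2P_{12}^\ell .
\]
The odd terms vanish.
Matching gives $\mathrm Ea=0$, and $a$ changes sign once on $[0,\infty)$, from negative to positive.
So $\mathrm Ea''=\mathrm E[u^2a]/d^2>0$.
The coefficient of $P_{12}^4$ is continuous in $\gamma$, which stays in a compact interval as the angle varies, and it is therefore bounded away from zero.
\end{proof}

Two extensions need no new argument.
First, Theorem~\ref{thm:smooth} tolerates inexact matching.
For any $\gamma$, with $\rho_j=\rho_{g_j}(\gamma_j)$, its proof applies with the initial value $\Delta+\sum_j(P_{jj}-d_j)^2$ of $\Psi$ in place of $\Delta$.
Second, a loss of the form $\frac12(\cdot)^2\ic g_0$, such as Huber's loss, is covered by appending $n$ identity columns with penalty $g_0$.

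The results also have limits.
The constants are not optimized, and our proof makes $C_\epsilon$ grow very fast as $\epsilon\to0$.
The term $\epsilon p$ is informative when $\log Z$ is of order $p$, but not in very sparse regimes where $\log Z=o(p)$.
Unlike uLNML, mLNML is a two-sided approximation, so the gap bound must be added to it to obtain a valid code length.

\section{Examples of mLNML}

We first evaluate the scalar quantities for the lasso, and then bound $\Delta$ for a deterministic and a random class of designs.

\subsection{Weighted Lasso}\label{sec:lasso}

Let $g(\theta)=\lambda|\theta|$ and $s=\lambda/\sqrt\gamma$.
Then $A=(2/\lambda)e^{-s^2/2}$ and $B=\int_{-\lambda}^\lambda e^{-\tau u^2/2}du$.
With $\phi$ and $\Phi$ the standard normal density and distribution function,
\[
z_g(\gamma)=2\Phi(s)-1+\frac{2\phi(s)}s,\qquad \rho_g(\gamma)=\frac{2\phi(s)}{\gamma s\,(2\Phi(s)-1)}\le\frac1{\lambda^2}.
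\]

For comparison, take $X=I$, where mLNML is exact.
Up to a constant, uLNML charges $\frac12\log(1+\lambda^{-2})$ per coordinate~\cite[Corollary~2]{my18}.
The difference between $\log z_g(1)$ and this charge tends to $0$ as $\lambda\to\infty$ and to $\frac12\log(2/\pi)$ as $\lambda\to0$.
Whatever constant is added, the worst-case gap of uLNML is thus of order $p$.

\subsection{Incoherent Frames}

Let the columns have unit length, let $XX^\top=(p/n)I$, and let $\mu=\max_{i\ne j}|x_i^\top x_j|$.
Give every coefficient the same penalty $g$.
The matched pair is then constant across coordinates, and \eqref{eq:match} reduces to
\[
1/\gamma=1+(p/n-1)\rho_g(\gamma).
\]
Here $P=d\,X^\top X$ with $d\le n/p$, so $\Delta\le d^4\mu^2p^2/n\le\mu^2n$.

\begin{corollary}[Bound for tight frames]
If $\mu\to0$, the gap is $o(p)$, uniformly over all penalties $g$.
If $\mu=O(n^{-1/2})$, the gap is $O(1)$, uniformly over even $L$-regular penalties $g$.
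\end{corollary}

The second case includes the identity matrix concatenated with a normalized Hadamard matrix.
There $p=2n$, and the design contains no randomness.

\subsection{Gaussian Designs}

To select $p$ weights, we need $\Delta$ to be small for all candidates at once.

\begin{proposition}[Uniform bound on $\Delta$]\label{prop:gauss}
Let $X$ have independent $\mathcal N(0,1/n)$ entries, with $2\le p\le Mn$.
With probability at least $1-e^{-p}$, the quantity $\Delta$ in \eqref{eq:Zhat} is at most $C_M\log^2p$ for all $\rho\in[0,M]^p$.
\end{proposition}
\begin{proof}
Fix $\rho$.
By Sherman--Morrison, $|P_{ij}|\le M|x_i^\top(I+\sum_{l\ne i}\rho_lx_lx_l^\top)^{-1}x_j|$.
Integrating first over $x_i$ bounds the fourth moment by $9M^4/n^2$ for $i\neq j$, so $\Delta$ has mean at most $9M^6$.
The map $Y\mapsto I-(I+Y^\top Y)^{-1}$ sends $X_\rho$ to $P$ and is $1$-Lipschitz in the Frobenius norm.
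Hence $\Delta^{1/4}$ is $\sqrt M$-Lipschitz in $X$.
By Gaussian concentration, it exceeds its mean by $s$ with probability at most $e^{-ns^2/2M}$.
Take $s=C_M\sqrt{\log p}$ and a union bound over a grid of mesh $1/p$ for $(\sqrt{\rho_j})_j$, which has at most $(C_Mp)^p$ points.
Rounding to the grid changes $\Delta^{1/4}$ by at most $|X|/p$, which is bounded except with probability $e^{-2p}$.
\end{proof}

On this event, the gap for the weighted lasso is $o(p)$ uniformly over $\lambda\in[M^{-1/2},\infty)^p$.
For $g_j=\lambda_jg$ with $g$ even and regular, and weights in a fixed compact subset of $(0,\infty)$, the gap is uniformly $O(\log^2p)$ once $M$ is large enough.

\section{Minimization of mLNML}

We now answer (Q2).
We first show that \eqref{eq:match} is the optimality condition of a concave program, and then turn to the selection of weights.

\subsection{Concave Program for the Matched Ridge}

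For $d\in(0,1)^p$, define
\begin{align*}
\Lambda_0(d)&=\frac12\inf_{a\in(0,\infty)^p}\Big\{\log\det\Big(I+\sum_jd_ja_jx_jx_j^\top\Big)-\sum_jd_j\log a_j\Big\},\\
\Lambda_j(d_j)&=\inf_{\gamma>0}\Big\{\log z_{g_j}(\gamma)-\frac{d_j}2\log\gamma\Big\}+\frac{1-d_j}2\log(1-d_j).
\end{align*}
The form of $\Lambda_0$ follows the capacity relaxations used in approximate counting~\cite{ao}.

\begin{theorem}[Variational formula]\label{thm:concave}
The function $\Lambda_0(d)+\sum_j\Lambda_j(d_j)$ is strictly concave where it is finite, and its maximum is $\log\Zhat$.
The matched pair is unique, and the maximizer is $d_j=P_{jj}$.
For the weighted lasso, $\log\Zhat$ is convex in $\lambda$, with subgradient $(-d_j/\lambda_j)_j$.
\end{theorem}
\begin{proof}
The function $\Lambda_0$ is an infimum of concave functions.
By Lemma~\ref{lem:scalar}, $d_{g_j}$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and the infimum in $\Lambda_j$ is attained where $d_{g_j}(\gamma)=d_j$.
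Thus $\Lambda_j'=-\frac12\log(\gamma(1-d_j))-\frac12$, which is strictly decreasing by Lemma~\ref{lem:scalar}(ii).

Let $(\rho,\gamma)$ be matched and $d_j=P_{jj}$.
The expression in braces in $\Lambda_0$ is convex in $\log a$ by the Cauchy--Binet formula.
Its gradient vanishes at $a_j=\rho_j/d_j$, so the infimum is attained there.
Freezing $a$ at this value gives a concave majorant of $\Lambda_0$ that touches it at $d$ and has partial derivatives $\frac12(1-\log(\rho_j/d_j))$ there.
These cancel $\Lambda_j'$, because $\gamma_j\rho_j=d_j/(1-d_j)$.
So $d$ is the unique maximizer, and substitution shows that the maximum is $\log\Zhat$.
The maximizer determines $\gamma$, and hence $\rho$.

For the lasso, $\Lambda_j$ depends on $\lambda_j$ only through the additive term $-d_j\log\lambda_j$.
Hence $\log\Zhat$ is a maximum of convex functions of $\lambda$, and the stated subgradient is the gradient of the active one.
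\end{proof}

\subsection{Selection of Penalty Weights}

The gap does not involve $y$.
Applying a gap bound at the selected penalty and at a competitor therefore gives the following.

\begin{corollary}[Near-optimal code length]
Let $\lambda\in\mathbb A$ index any family of separable penalties, and suppose that $\Delta\le\bar\Delta$ throughout the family.
For every $y$, a minimizer $\hat\lambda$ of $\widehat\Lcal(y\mid\lambda)$ satisfies
\[
\Lcal(y\mid\hat\lambda)\le\inf_{\lambda\in\mathbb A}\Lcal(y\mid\lambda)+2\epsilon p+2C_\epsilon\bar\Delta .
\]
If all penalties in the family are even and $L$-regular, the excess is at most $2C\bar\Delta$.
\end{corollary}

For the weighted lasso on a compact convex set $\mathbb A\subset(0,\infty)^p$, the MDL-RS iteration of~\cite{my18} carries over with $\Zhat$ in place of its upper bound.
One alternates between solving the lasso for $\theta$ and minimizing $\sum_j\lambda_j|\theta_j|+\log\Zhat(\lambda)$ over $\mathbb A$.
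By Theorem~\ref{thm:concave} the second problem is convex, so this is a concave-convex procedure~\cite{cccp}, and $\widehat\Lcal$ never increases.
As with uLNML, it need not reach a global minimum.
The value of $\Delta$ can be read off at each iterate.

\section{Related Work}

The closest results fall into three groups.

\subsection{Evaluation of Normalizing Factors}

The normalized maximum likelihood code is due to Shtarkov~\cite{shtarkov}, and its luckiness version is developed in~\cite{grunwald}.
Its relation to excess risk is established in~\cite{gm}.
The expansion of~\cite{rissanen} keeps the dimension fixed.
In high dimensions, the exact ridge determinant has been studied as a complexity measure in~\cite{dwivedi}.
Beyond ridge, there are the bound of~\cite{my18} and bounds on the regret over $\ell_1$ balls that are tight up to a constant factor~\cite{my19}.
Mourtada~\cite{mourtada} expresses the normalizing factor of a convex constraint through intrinsic volumes and characterizes its logarithm up to constant factors.
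Our bounds are additive, and so determine the leading constant when $\log Z$ is of order $p$ and $\Delta=o(p)$.

Sampling offers another route.
It has been used for gradients of LNML~\cite{mmy} and, recently, for nonsmooth models such as the lasso~\cite{lau}.
Since $e^{-F}$ is log-concave, general randomized integration algorithms also apply~\cite{lv}.
These methods do not need $\Delta$ to be small.
In exchange for that condition, mLNML gives a deterministic expression.

\subsection{Approximation of Bayesian Evidence}

The evidence integrates over $\theta$ for one response, whereas $Z$ maximizes over $\theta$ and integrates over all responses.
For the evidence, replacing factors by self-consistent Gaussians is the idea of adaptive TAP~\cite{ow} and expectation propagation~\cite{minka}.
Their formal corrections involve higher cumulants multiplied by powers of off-diagonal covariances~\cite{opw}, which suggested the quantity $\Delta$.
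Dehaene and Barthelm\'e~\cite{db} bound the error of expectation propagation for a scalar parameter and many observations.

For arbitrary designs, Lacker, Mukherjee and Yeung~\cite{lmy} bound the error of the naive mean-field approximation of a strongly log-concave evidence by a multiple of $\sum_{i\ne j}(x_i^\top x_j)^2$.
That sum is of order $p$ for the designs of Sections~3.2 and~3.3 with $p=2n$.
In \eqref{eq:Zhat} the determinant accounts for this second-order interaction, and only fourth powers remain.

\subsection{Exact Asymptotics of Penalized Regression}

The limiting estimation error of convex penalized regression is known for rotationally invariant designs~\cite{gak}.
Dudeja, Sen and Lu~\cite{dsl} extend it to designs with random column signs for which every power of the Gram matrix is entrywise within $p^{-1/2+o(1)}$ of a multiple of the identity.
These results concern responses generated from a random signal and do not evaluate $Z$.

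On the technical side, combining a cavity argument with Stein's method goes back to Chatterjee's work on spin glasses~\cite{chatterjee}.
What is special to LNML is that the Stein kernel in \eqref{eq:stein} is explicit: it is the hat matrix of the linearized problem.
This lets the incoherence of one ridge matrix be propagated along the whole path of penalties.

\section{Concluding Remarks}

We have shown that the LNML normalizing factor of a separable convex penalty is determined by a matched ridge problem, up to an error that is controlled by the hat matrix of that problem.
The guarantee holds for every design and covers the lasso with arbitrary weights.
For smooth, strongly convex, even penalties, it has the optimal order and no explicit dependence on the dimension.

Several questions are left open.
We do not know whether the bound $C\Delta$ holds for the lasso itself, or whether $\Zhat$ is always an upper bound of $Z$ for the lasso.
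Discrete responses and nonconvex penalties fall outside our proof, which uses the log-concavity of the LNML density.
Finally, our guarantees concern code length.
The prediction error of the selected penalty and the numerical size of the gap deserve a separate study.

\end{document}
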